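# One sort for all sample sizes: one-dimensional stratification for data-driven stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling methods keep changing their sample size, so it is convenient to sort the data once and stratify along the sorted list. We ask how much this loses against designing the best strata separately for each sample size. For every data set and every family of integrands, we prove that some ordering matches the best proportionally allocated design in worst-case variance, at all sample sizes at once, up to a universal constant factor in the number of draws. No smoothness is assumed, and the constant does not depend on the dimension. If the strata must be equiprobable, the answer changes: for Lipschitz integrands, a variance rate $n^{-\alpha}$ with $1<\alpha\le3$ can always be retained if and only if $\alpha<2$ or $\alpha=3$. We apply the results to derivative-free trust-region optimization.

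*Keywords:* Stratified sampling, Adaptive sampling, Spectral sparsification, Hierarchical clustering, Trust-region optimization.

## 1 Introduction

Adaptive sampling trust-region methods choose a new Monte Carlo sample size at every point they visit (Shashaani et al., 2018). Amici et al. (2026) combine them with stratified sampling in the SASTRO-DF algorithm. Their strata are images of a uniform grid on $(0,1]^q$, where $q$ is the dimension of the noise. Such grids are impractical for large $q$. For that case they propose to sort the data once, by the first principal component, and to sample from the list with one uniform variable. They observe that other sorts could be used, and they leave the sampling parameters to heuristic choice.

A list that is sorted once has to serve every sample size, whereas the best partitions into 10, 11 or 1000 strata may be unrelated. *Is there always one ordering whose intervals are nearly as good as the best strata, for every sample size?* We have not found this question in the literature.

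For scalar data, the increasing order has strong optimality properties (Garsia and Rodemich, 1974; Li et al., 2022). Wang et al. (2026) stratify large data sets along one scalar score. For vector data, the usual tool is the Hilbert curve. It gives variance $O(n^{-1-2/q})$ for Lipschitz integrands, both for the uniform law (He and Owen, 2016) and for point sets in a cube (Li et al., 2022, improving Gerber et al., 2019). For indicators of geometric sets there are low-crossing paths and partition trees (Chazelle and Welzl, 1989; Chan, 2012). These results give rates for the worst data set. They do not compare the ordering with the best strata for the given data.

The closest comparisons of that kind come from hierarchical clustering, where nested partitions are within a constant factor of the optimum at every level (Dasgupta and Long, 2005; Plaxton, 2006; Lin et al., 2010). We borrow their device of retaining only the levels at which the cost drops geometrically. Their guarantees concern one metric cost and clusters of unrestricted size. Here we need a supremum over many integrands in one part of the paper, and strata of equal probability in the other.

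### 1.1 Applications

In model fitting and calibration, the same data are averaged against a different loss function at each parameter value, so a sort has to work for a whole family of integrands. The family need not be smooth. Classification errors and digital option payoffs, for example, can jump between arbitrarily close data points, so distances between data points do not control their variance.

Section 2 collects the tools. Section 3 contains the variance and complexity results. Section 4 states the construction as an algorithm, and Section 5 concludes.

### 1.2 Problem Statement

The objective is $f(\theta)=\mathbb E[F(\theta,X)]$, where $\theta\in\mathbb R^d$ and $X$ has law $P$ on $\mathbb R^q$. We call $P$ a *data set* if it is the empirical law of points $x_1,\dots,x_{\tilde n}$.

A *stratification* $\Pi$ is a finite decomposition $P=\sum_b p_bP_b$ into probability laws. It is *equiprobable* if all $p_b$ are equal. Its within-strata variance is
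$$\sigma^2(g,\Pi)=\sum_b p_b\operatorname{Var}_{P_b}(g),$$
where the variance of a vector is the sum of the variances of its coordinates. With $n$ independent draws allocated proportionally, the stratified estimator of $\mathbb E g(X)$ has variance $\sigma^2(g,\Pi)/n$. The *label* of $X$ is a random index that equals $b$ with conditional probability $p_b(dP_b/dP)(X)$.

**Definition 1.** A *sort* is a Borel map $T:(0,1]\to\mathbb R^q$ that carries the uniform law to $P$. A *permutation sort* of a data set has the form $T(u)=x_{\pi(\lceil\tilde nu\rceil)}$ for a permutation $\pi$. For a partition $\mathcal C$ of $(0,1]$ into intervals, $\sigma(h,\mathcal C)$ is the $L^2$ distance from $h$ to the functions that are constant on each interval. When $\mathcal C$ consists of $\ell$ equal intervals, called *blocks*, we write $\sigma(h,\ell)$.

Thus $\sigma^2(g\circ T,\mathcal C)$ is the within-strata variance obtained by cutting the sorted list according to $\mathcal C$.

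We use two benchmarks, both optimized separately for each number of strata. For a data set and a family $\mathcal G$ of real integrands, such as $\{F(\theta,\cdot)\}_\theta$, let
$$v(k)=\min_{\Pi}\ \sup_{g\in\mathcal G}\sigma^2(g,\Pi),$$
where $\Pi$ ranges over the partitions of the data into at most $k$ cells. No proportionally allocated design on such a partition has worst-case variance below $v(m)/m$ with $m$ draws.

For any law with finite second moment, let
$$e(\ell)=\min\{\sigma^2(\mathrm{id},\Pi):\ \Pi\text{ has }\ell\text{ equiprobable strata}\}.$$
This covers the grids of Amici et al. (2026), with any transport map. Since $\operatorname{Var}g=\frac12\mathbb E|g(X)-g(X')|^2$ for an independent copy $X'$, and since coordinates are 1-Lipschitz,
$$q^{-1}\sigma^2(\mathrm{id},\Pi)\le\sup_{\mathrm{Lip}(g)\le1}\sigma^2(g,\Pi)\le\sigma^2(\mathrm{id},\Pi).\tag{1}$$
With a fixed number of draws per stratum, the rate $e(\ell)=O(\ell^{-\beta})$ therefore corresponds to variance $O(n^{-1-\beta})$ for Lipschitz integrands.

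### 1.3 Our Contributions

Our main result is that one permutation competes with $v(k)$ for all $k$ (Theorem 6). Along this permutation there is a single sample sequence whose first $Cm$ draws have worst-case variance at most $v(m)/m$, for every $m$. The constant is universal. The result follows from a way of merging arbitrary partitions into one ordering that controls all integrands simultaneously (Theorem 5).

We then require equal intervals, as SASTRO-DF does. One sort is within a factor 25 of $e(\ell)$ whenever $\ell$ is a power of two (Theorem 8). If all $\ell$ must be served, the rate $\ell^{-\beta}$, $0<\beta\le2$, can always be retained exactly when $\beta<1$ or $\beta=2$ (Theorem 10). In between, the loss can be almost a full power of $\ell$, even in the plane.

Finally, we obtain sampling parameters and a complexity bound for the data-driven trust-region method (Theorem 12).

## 2 Preliminaries

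We use the existence of degree-preserving spectral sparsifiers of linear size, which strengthens the theorem of Batson et al. (2012).

**Theorem 2** (Jambulapati et al., 2024; see also Lau et al., 2025). *There is a universal constant $C_0$ with the following property. Every graph on $N$ vertices with positive edge weights $w$ admits nonnegative weights $w^*$ on its edges, at most $C_0N$ of them nonzero, that give every vertex the same weighted degree as $w$ and satisfy*
$$\sum_{ab}w^*_{ab}(y_a-y_b)^2\le2\sum_{ab}w_{ab}(y_a-y_b)^2\qquad\text{for all }y\in\mathbb R^N.$$

We also use the integrality of transportation problems. The matrices with prescribed integer row sums, column sums and entrywise bounds form a polytope with integer vertices.

**Lemma 3.** *Let $\Pi,\Pi'$ be partitions of a finite set, and put $w_{bc}=|b\cap c|$ for $b\in\Pi$, $c\in\Pi'$. There is a nonnegative integer matrix $w'$ with the same row and column sums as $w$, and at most $C_0(|\Pi|+|\Pi'|)$ nonzero entries, such that*
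$$\sum_{b,c}w'_{bc}(y_b-z_c)^2\le3\sum_{b,c}w_{bc}(y_b-z_c)^2\qquad\text{for all }y,z.$$

*Proof.* Apply Theorem 2 to the bipartite graph with weights $w$. By integrality there is an integer matrix $w'$ with the same margins and $\lfloor w^*\rfloor\le w'\le\lceil w^*\rceil$. It vanishes wherever $w^*$ does. Where $w^*_{bc}>0$ we have $w_{bc}\ge1$. Hence $w'\le w^*+w$ entrywise. ∎

The next lemma says that uniform grids of different sizes cannot all cut at the same place. This idea is familiar from spline saturation theory (DeVore and Richards, 1973). Let $\langle t\rangle$ be the distance from $t$ to the nearest integer.

**Lemma 4.** *Let $L\ge1$ be an integer. An interval $I\subset(0,1]$ of length at most $1/(25L)$ lies in a single block for at least a quarter of the values $\ell\in\{L,\dots,3L-1\}$.*

*Proof.* Take $t\in I$. If $\langle t\rangle\le1/(4L)$, then $I$ lies in the first or last block for all these $\ell$. Otherwise, let $k$ be the least positive integer with $k\langle t\rangle\ge1/4$. Then $k\le L$ and $k\langle t\rangle\le1/2$, so $\langle kt\rangle\ge1/4$. For each $L\le\ell<2L$, one of $\langle\ell t\rangle$ and $\langle(\ell+k)t\rangle$ is therefore at least $1/8$. This gives at least $L/2$ grids whose points are all farther than $1/(24L)$ from $t$. ∎

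## 3 Stratification along One Sort

### 3.1 Variance with Unequal Strata

In this subsection $P$ is a data set and $C$ denotes universal constants. The first theorem merges any list of partitions into one ordering. At each level, the number of intervals depends on the earlier partitions and the error depends on the later ones.

**Theorem 5.** *Let $\Pi_0,\dots,\Pi_S$ be any partitions of the data. There are a permutation sort $T$ and successively finer interval partitions $\mathcal C_0,\dots,\mathcal C_S$ such that, for every $s$ and every function $g$,*
$$|\mathcal C_s|\le C\sum_{r\le s}|\Pi_r|,\qquad \sigma(g\circ T,\mathcal C_s)\le4\sum_{r\ge s}\sigma(g,\Pi_r).$$

*Proof.* Identify position $i\in\{1,\dots,\tilde n\}$ with the interval $((i-1)/\tilde n,i/\tilde n]$, and let $\|\cdot\|$ be the root mean square norm. Append the partition $\Pi_{S+1}$ into singletons. For each $s$, choose a bijection $\pi_s$ from positions to data under which each cell $b\in\Pi_s$ occupies an interval $I^s_b$.

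For $s\le S$, apply Lemma 3 to $\Pi_s,\Pi_{s+1}$. Cut each $I^s_b$ into consecutive runs of lengths $w'_{bc}$, $c\in\Pi_{s+1}$. Cut each $I^{s+1}_c$ into runs of lengths $w'_{bc}$, $b\in\Pi_s$. Both steps are possible because $w'$ has the correct margins. Let $\phi_s$ be the permutation of positions that translates run $(b,c)$ of the first arrangement onto run $(b,c)$ of the second. Define
$$\Phi_0=\mathrm{id},\qquad\Phi_{s+1}=\phi_s\circ\Phi_s,\qquad T=\pi_{S+1}\circ\Phi_{S+1}.$$

We construct $\mathcal C_s$ so that $\Phi_s$ translates each of its intervals into a single $I^s_b$. Start with $\mathcal C_0=\{I^0_b\}$. Given $\mathcal C_s$, its image under $\Phi_s$ is an interval partition. Refine this image by the runs of $\phi_s$ and pull it back to obtain $\mathcal C_{s+1}$, which again has the required property. The common refinement of two interval partitions has at most the sum of their sizes. Hence
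$$|\mathcal C_{s+1}|\le|\mathcal C_s|+C_0(|\Pi_s|+|\Pi_{s+1}|),$$
which gives the first bound.

Let $g_s$ be obtained from $g$ by averaging over the cells of $\Pi_s$, and denote the average over a cell $b$ by $\bar g_b$. Put $h_s=g_s\circ\pi_s\circ\Phi_s$. Then $h_s$ is constant on the intervals of $\mathcal C_s$, and $h_{S+1}=g\circ T$. By Lemma 3,
$$\|h_{s+1}-h_s\|^2=\frac1{\tilde n}\sum_{b,c}w'_{bc}(\bar g_b-\bar g_c)^2\le3\|g_{s+1}-g_s\|^2\le3\big(\sigma(g,\Pi_s)+\sigma(g,\Pi_{s+1})\big)^2.$$
Now $\sigma(g\circ T,\mathcal C_s)\le\|h_{S+1}-h_s\|$ and $\sigma(g,\Pi_{S+1})=0$. The triangle inequality gives the second bound, since $2\sqrt3<4$. ∎

**Theorem 6.** *Let $\mathcal G$ be any family with $v(1)<\infty$. There is a permutation sort $T$ with the following properties.*

*(a) For every $k$, some partition $\mathcal C$ into at most $Ck$ intervals satisfies*
$$\sup_{g\in\mathcal G}\sigma^2(g\circ T,\mathcal C)\le256\,v(k).$$

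*(b) There are partitions $\mathcal I_n$ into $n$ intervals, and one random sequence whose first $n$ terms consist of independent uniform points $U_I$, one in each $I\in\mathcal I_n$. The resulting unbiased estimators satisfy*
$$\sup_{g\in\mathcal G}\operatorname{Var}\Big(\sum_{I\in\mathcal I_n}|I|\,g(T(U_I))\Big)\le\frac{v(m)}m\qquad\text{whenever }n\ge Cm.$$

*Proof.* The function $v$ is nonincreasing and $v(\tilde n)=0$. Put $j_0=0$, and let $j_{s+1}$ be the least $j>j_s$ with $v(2^j)\le v(2^{j_s})/4$. Stop when $v(2^{j_s})=0$. Apply Theorem 5 to partitions $\Pi_s$ that attain $v(2^{j_s})$.

Given $j$, let $s(j)$ be the last $s$ with $j_s\le j$. Then $v(2^{j_{s(j)}})\le4v(2^j)$. Both sums in Theorem 5 are bounded by geometric series, so
$$|\mathcal C_{s(j)}|\le C2^j,\qquad\sup_g\sigma^2(g\circ T,\mathcal C_{s(j)})\le64\,v(2^{j_{s(j)}})\le256\,v(2^j).$$
Taking $2^{j-1}<k\le2^j$ proves (a).

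For (b), let $\mathcal D_j$ be the refinement of $\mathcal C_{s(j)}$ by the grid of mesh $2^{-j-8}$. These partitions are nested and $|\mathcal D_j|\le C2^j$. Insert their cuts one at a time to obtain the $\mathcal I_n$.

Start with one uniform point. When an interval is split, keep its point in the part that contains it, and draw a new uniform point in the other part. Conditionally on which part kept the old point, all points are independent and uniform in their intervals. The same therefore holds unconditionally.

Once $\mathcal I_n$ refines $\mathcal D_j$, the variance is at most
$$\max_{I\in\mathcal I_n}|I|\cdot\sigma^2(g\circ T,\mathcal I_n)\le2^{-j}v(2^j).$$
Take $2^{j-1}<m\le2^j$. ∎

**Remark 7.** Two features of these statements are necessary.

(i) *The number of intervals must exceed $k$.* Take $k$ even, groups $G_0,\dots,G_k$ of $k$ points each, and $\mathcal G=\{1_{G_1},\dots,1_{G_k}\}$. Then $v(k+1)=0$. Giving one point of $G_0$ to each other group shows that $v(k)\le1/(k(k+1))$. A sort with zero error on $k+1$ intervals lists the groups consecutively. With only $k$ intervals, one of the $k$ open windows of length $1/(k+1)$ centered at the group boundaries contains no cut. Some $g\in\mathcal G$ then has $\sigma^2\ge1/(4(k+1))\ge(k/4)\,v(k)$.

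(ii) *The error in Theorem 5 cannot be bounded by a multiple of $\sigma(g,\Pi_s)$ alone.* Let $\Pi_0$ and $\Pi_1$ be the rows and columns of a $k\times k$ array. Such a bound would put each interval of $\mathcal C_0$ inside a row and each interval of $\mathcal C_1$ inside a column. Their common refinement would then show that $|\mathcal C_0|+|\mathcal C_1|\ge k^2$.

### 3.2 Variance with Equiprobable Strata

Now let $P$ be any law with finite second moment. The minimum defining $e(\ell)$ is attained. Indeed, the densities $dP_b/dP\in[0,\ell]$ range over a weak-* compact set, and the cost depends continuously on the stratum means.

Every $P_b$ is the law of a Borel map on an interval. Concatenating these maps shows that $e(\ell)=\min_T\sigma^2(T,\ell)$. In particular, $e(2\ell)\le e(\ell)$ and $e(\ell)\to0$.

**Theorem 8.** *There is a sort $T$ such that, for all $j\ge0$ and $\ell\ge1$,*
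$$\sigma^2(T,2^j)\le25\,e(2^j),\qquad\sigma^2(T,\ell)\le\frac{100}\ell\sum_{r\ge0:\,2^r\le\ell}2^re(2^r).\tag{2}$$

*Proof.* **Step 1: regrouping blocks.** Let $T$ be a sort and let $\ell$ divide $m$. We claim that its $m$ blocks can be permuted to give a sort $T'$ with
$$\sigma^2(T',\ell)\le\sigma^2(T,m)+\big(\sigma(T,m)+\sqrt{e(\ell)}\big)^2.\tag{3}$$
Let $X=T(U)$ with $U$ uniform. Let $a$ be the block containing $U$, and let $z_a$ be the mean of $T$ on it. Let $b$ be the label of $X$ in a stratification attaining $e(\ell)$, with stratum means $y_b$. Then $\|z_a-y_b\|_{L^2}\le\sigma(T,m)+\sqrt{e(\ell)}$.

The joint law of $(a,b)$, multiplied by $m$, has row sums $1$ and column sums $m/\ell$. By integrality, some assignment $a\mapsto b(a)$ gives $m/\ell$ blocks to each label and has $\mathbb E|z_a-y_{b(a)}|^2\le\mathbb E|z_a-y_b|^2$. Place blocks with the same label next to each other. Then (3) follows from
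$$\mathbb E|X-y_{b(a)}|^2=\sigma^2(T,m)+\mathbb E|z_a-y_{b(a)}|^2.$$
The permutation leaves $\sigma(T,m')$ unchanged for all multiples $m'$ of $m$.

**Step 2: powers of two.** We may assume $e(1)>0$. Put $t_s=5^{-s}e(1)$, and let $j_s$ be the least $j\ge0$ with $e(2^j)\le t_s$. Fix $S$, start from an optimal sort for $2^{j_S}$ blocks, and apply Step 1 with $m=2^{j_{s+1}}$ and $\ell=2^{j_s}$ for $s=S-1,\dots,0$. Since $5t_{s+1}=t_s$, induction with (3) gives a sort $T_S$ with
$$\sigma^2(T_S,2^{j_s})\le5t_s\qquad(s\le S).$$
For each $s$, all $T_S$ with $S\ge s$ lie within $\sqrt{5t_s}$ of a bounded subset of a finite-dimensional space. A subsequence therefore converges in $L^2$. Its limit $T$ is a sort and satisfies these bounds for all $s$.

If $t_{s+1}<e(2^j)\le t_s$, then $j\ge j_s$, so $\sigma^2(T,2^j)\le5t_s\le25e(2^j)$. If $e(2^j)=0$, then $j\ge j_s$ for all $s$, so $\sigma(T,2^j)=0$.

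**Step 3: other sizes.** Swapping the two halves of a dyadic interval changes none of the numbers $\sigma(T,2^j)$. Let $z_1,\dots,z_{2^j}$ be the block means at level $j$, and put $Q_j=\sum_k|z_{k+1}-z_k|^2$. The halves of block $k$ have means $z_k\pm d_k$, where $\sum_k|d_k|^2\le2^j\sigma^2(T,2^j)$. Swapping each pair independently with probability $1/2$ gives
$$\mathbb EQ_{j+1}\le Q_j+6\sum_k|d_k|^2.$$
Choose swaps for which $Q_{j+1}$ is at most its expectation, successively for $j=0,1,\dots$. Swaps at levels $j$ and above preserve the level-$j$ means, so together they change $T$ by at most $2\sigma(T,2^j)$ in $L^2$. They therefore converge to a sort, again denoted $T$, with
$$Q_j\le6\sum_{r<j}2^r\sigma^2(T,2^r).$$

Let $2^j\le\ell<2^{j+1}$, and let $h$ be the step function of level-$j$ means. Each of the $\ell$ blocks has at most one jump of $h$ in its interior, so $\sigma^2(h,\ell)\le Q_j/(4\ell)$. Consequently
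$$\sigma^2(T,\ell)\le2\sigma^2(T,2^j)+\frac{Q_j}{2\ell}\le\frac4\ell\sum_{r\le j}2^r\sigma^2(T,2^r).$$
Step 2 completes the proof. ∎

For a data set whose size is a power of two, $e(\tilde n)=0$, so this $T$ is a permutation sort. The next corollary treats unbounded laws. Its bound on $e(\ell)$ uses a greedy argument in the manner of Chevallier (2018).

**Corollary 9.** *Let $q\ge3$ and $\mathbb E|X|^p<\infty$ for some $p>2q/(q-2)$. Then one sort has $\sigma^2(T,\ell)=O(\ell^{-2/q})$.*

*Proof.* Scale so that $\mathbb E|X|^p\le1$, and remove strata of mass $1/\ell$ one at a time. Suppose that mass $k/\ell$ remains, with $k\ge2$. By Markov's inequality, at least half of it lies in $[-R,R]^q$, where $R=(2\ell/k)^{1/p}$. Divide this cube into $\lfloor(k/2)^{1/q}\rfloor^q$ equal cubes. One of them carries remaining mass at least $1/\ell$, and yields a stratum of variance $O(R^2k^{-2/q})$.

By Hölder's inequality, the last stratum contributes at most $\ell^{-1+2/p}$ to $\sigma^2$. Since $2/p+2/q<1$,
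$$e(\ell)=O\Big(\ell^{-1+2/p}\sum_{k\le\ell}k^{-2/p-2/q}\Big)=O(\ell^{-2/q}).$$
Apply (2). ∎

We now determine which rates a single sort can retain at all sizes.

**Theorem 10.**

*(a) Let $0<\beta<1$ or $\beta=2$. If $e(\ell)\le A\ell^{-\beta}$ for all $\ell$, then some sort has $\sigma^2(T,\ell)\le C_\beta A\ell^{-\beta}$ for all $\ell$. The constant depends only on $\beta$.*

*(b) There is a law on $[0,1]^3$ with $e(\ell)=O(\ell^{-1})$ for which every sort has $\sup_\ell\ell\,\sigma^2(T,\ell)=\infty$.*

*(c) There is a law on $[0,1]^2$ with $e(\ell)=O(\ell^{-2}\log^3\ell)$ for which every sort has $\sup_\ell\ell^\beta\sigma^2(T,\ell)=\infty$ for every $\beta>1$.*

*Proof.* **Case (a), $\beta<1$.** Sum the geometric series in (2).

**Case (a), $\beta=2$.** Fix $L\ge2$, and draw $\ell$ uniformly from $\{L,\dots,2L-1\}$. Let $a$ and $b$ be labels of the same $X$ in stratifications attaining $e(L)$ and $e(\ell)$, with stratum means $z_a$ and $y_b$. Given $(\ell,b)$, let $a'$ be an independent copy of $a$. Then
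$$\mathbb E|z_a-z_{a'}|^2\le2\,\mathbb E|z_a-y_b|^2\le8A/L^2.$$

Let $V$ be a nonempty proper subset of the $L$ labels, and put $\rho_b=\mathbb P(a\in V\mid\ell,b)$. Then $\sum_b\rho_b=\ell|V|/L$. Using $\rho(1-\rho)\ge\langle\rho\rangle/2$ and the subadditivity of $\langle\cdot\rangle$, we get
$$\mathbb P(a\in V,\ a'\notin V\mid\ell)=\frac1\ell\sum_b\rho_b(1-\rho_b)\ge\frac{\langle\ell|V|/L\rangle}{4L}.$$
Modulo one, $\ell|V|/L$ is uniform on a nontrivial finite subgroup of $\mathbb R/\mathbb Z$. The mean of $\langle\cdot\rangle$ on such a subgroup is at least $2/9$. Hence $\mathbb P(a\in V,\ a'\notin V)\ge1/(18L)$.

Let $N(t)$ be the number of components of the graph that joins two labels when their means have squared distance at most $t$. If $N(t)\ge2$, summing the last bound over the components gives $N(t)\le18L\,\mathbb P(|z_a-z_{a'}|^2>t)$. By Kruskal's algorithm, a minimum spanning tree on the means has total squared edge length
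$$\int_0^\infty(N(t)-1)\,dt\le144A/L.$$

We order the labels as in Sekanina (1960). Traverse the tree depth first, listing vertices of even depth on entry and those of odd depth on exit. Whenever the walk is at odd depth, a vertex is listed at that time or the next. Consecutive listed vertices are thus at most three steps apart, and each edge is traversed twice. In this order, $\sum_k|z_{k+1}-z_k|^2\le6\cdot144A/L$.

Let $\psi_L$ be the piecewise linear path with $\psi_L(k/L)=z_k$, constant on $[0,1/L]$. Then $\int|\psi_L'|^2\le864A$. As $L\to\infty$, its $L^2$ distance from the step function with values $z_k$ tends to zero, so its law tends to $P$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a sort $T$ with $\int|T'|^2\le864A$. Poincaré's inequality on each block gives $\sigma^2(T,\ell)\le864A/(\pi\ell)^2$.

**Case (b).** For $i\ge1$, let layer $i$ consist of the $2^i$ segments
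$$[0,1]\times\{k2^{-i}\}\times\{2^{-i}\},\qquad0\le k<2^i.$$
Spread mass $m_i=c\,4^{-i^2}$ uniformly on it, where $c$ normalizes the total mass.

We first bound $e(\ell)$. Let $r$ be the first index with $m_r\ell<8^r$, and build a sort in three parts.

- Traverse the layers $i<r$ segment by segment, at constant speed within each layer. Alternate the direction along successive segments, and reverse the order of the segments in successive layers. Layer $i$ contributes at most $2^i$ jumps, each of length at most $2^{-i}$, and a block contains at most one jump. Its integrated squared speed is $4^i/m_i\le\ell2^{-i}$. By Cauchy–Schwarz, the images of the blocks in this part have total squared diameter $O(1)$.
- Order layer $r$ along a planar Hilbert curve $H$. Since $|H(s)-H(t)|^2\le C|s-t|$, the blocks in this part also have total squared diameter $O(1)$.
- The later layers have total mass at most $2m_{r+1}<1/\ell$, so they fit in the last block.

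At most two blocks lie in neither of the first two parts. Hence $e(\ell)=O(1/\ell)$.

Now suppose that a sort has $\ell\sigma^2(T,\ell)\le B$ for all $\ell$. For a segment $\Gamma$ in layer $i(\Gamma)$, put $E_\Gamma=T^{-1}(\Gamma)$. The segment is at distance at least $2^{-i(\Gamma)-1}$ from all others. The two-point formula for the variance therefore gives
$$\sum_\Gamma4^{-i(\Gamma)}\,\ell\,\sigma^2(1_{E_\Gamma},\ell)\le8\ell\,\sigma^2(T,\ell)\le8B.\tag{4}$$

Let $\nu_\Gamma\ge1$ be the supremum of the numbers $\nu$ for which there are $t_0<\dots<t_\nu$ that alternate between density points of $E_\Gamma$ and of its complement. Fix such points, take $L$ large, and slide a window of length $h=1/(25L)$ between consecutive ones. By continuity we obtain $\nu$ disjoint windows, each exactly half filled by $E_\Gamma$.

A window inside a block contributes at least $h/4$ to $\sigma^2(1_{E_\Gamma},\ell)$. By Lemma 4, the average of $\ell\sigma^2(1_{E_\Gamma},\ell)$ over $L\le\ell<3L$ is at least $\nu/400$. Apply this in (4) to any finite set of segments. With $N_i=\sum_{i(\Gamma)=i}\nu_\Gamma$, we obtain
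$$\sum_i4^{-i}N_i\le3200B.\tag{5}$$

Up to a null set, the preimage of layer $i$ is therefore a union of at most $N_i$ intervals, each mapped into one segment. Take $\ell=\lceil4N_i/m_i\rceil\le5N_i/m_i$. The blocks contained in these intervals have total length at least $m_i-2N_i/\ell\ge m_i/2$.

On each such block, the first coordinate of $T$ has density at most $\ell m_i2^{-i}$. Its variance is thus at least $4^i/(12\ell^2m_i^2)$. It follows that
$$B\ge\ell\sigma^2(T,\ell)\ge\frac{4^i}{24\ell m_i}\ge\frac{4^i}{120N_i}.$$
Every term in (5) is then at least $1/(120B)$, a contradiction.

**Case (c).** Let $z_k=(2^{-k},\,k\bmod2)$ for $k\ge1$. Spread mass $1/(k(k+1))$ uniformly on the edge from $z_k$ to $z_{k+1}$.

Given $\ell\ge2$, put $r=\lceil\log_2\ell\rceil$. Let $\psi$ traverse the edges $k<r$, each in time equal to its mass, and then cross the square vertically from $z_r$ in the remaining time $1/r$. Then $\int|\psi'|^2=O(r^3)$.

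On the edges $k\ge r$, the second coordinate is uniform and the first is at most $2^{-r}$. We can thus couple $X$ with a uniform $U$ so that $|X-\psi(U)|\le2^{-r}$. Stratifying by the block of $U$ and using Poincaré's inequality gives $e(\ell)=O(r^3/\ell^2)$.

Suppose that a sort has $\sigma^2(T,\ell)=O(\ell^{-\beta})$, where we may assume $1<\beta<2$. By Lemma 4, every short interval $I$ lies in a block of comparable length. Hence
$$\min_y\int_I|T-y|^2=O(|I|^\beta).$$
By the criterion of Campanato (1963), this bound makes $T$ equal almost everywhere to a Hölder continuous path of order $(\beta-1)/2$. The support of $P$ is then the image of this path. But the support is the zigzag together with $\{0\}\times[0,1]$, a closed topologist's sine curve, which is not path connected. ∎

By (2), the rate $\ell^{-1}$ is attainable whenever $e(\ell)=O(\ell^{-\beta})$ for some $\beta>1$. The threshold in (c) is therefore exact. At $\beta=1$, the loss is at most logarithmic.

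### 3.3 Convergence and Complexity

We recall the SASTRO-DF iteration. It estimates $f$ at $\theta_k$ and at the $2d$ points at distance $\Delta_k$ along the coordinate axes. It interpolates these values by a quadratic $M_k$ with diagonal Hessian, and estimates $f$ at a minimizer of $M_k$ in the ball of radius $\Delta_k$ around $\theta_k$.

The step is accepted if the estimated decrease is at least $\eta\in(0,1)$ times the model decrease and $\Delta_k\le\tilde\eta\|\nabla M_k(\theta_k)\|$. The radius is then multiplied by $\overline\gamma>1$, up to a cap $\Delta_{\max}$. Otherwise it is multiplied by $\underline\gamma\in(0,1)$.

**Assumption 11.** The function $f$ is bounded below and has a Lipschitz gradient on $\mathbb R^d$. For $n=1,2,4,\dots$, unbiased estimators $\tilde f(\theta,n)$ are computed from the first $n$ terms of a sample sequence, and satisfy $\sup_\theta\operatorname{Var}\tilde f(\theta,n)\le An^{-1-\beta}$ for some $\beta\ge0$. A fresh sequence is used for each estimate of $f$.

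Theorem 6 supplies such estimators whenever $v(k)=O(k^{-\beta})$. For uniformly Lipschitz $F(\theta,\cdot)$, Theorem 8 and (1) supply them whenever $e(2^j)=O(2^{-j\beta})$, with points reused as in Theorem 6(b).

For $\delta>0$, set $\lambda_k=(k+1)^{(1+\delta)/(1+\beta)}$ and $\gamma=2/(1+\beta)$. At each point we use the sample size
$$N=\min\{n=2^j\ge\lambda_k:\ \hat s_n^2/n\le\kappa_{as}^2\Delta_k^{2\gamma}/\lambda_k\},$$
where $\kappa_{as}>0$ and $\hat s_n^2$ is any variance statistic, clipped to a fixed interval $[\sigma_{\min}^2,\sigma_{\max}^2]\subset(0,\infty)$.

Let $K_\epsilon$ be the first $k$ with $\|\nabla f(\theta_k)\|\le\epsilon$, and let $W_\epsilon$ count the evaluations of $F$ through that iteration.

**Theorem 12.** *Under Assumption 11, for every $\rho\in(0,1)$ there is $C_\rho$ such that, with probability at least $1-\rho$,*
$$K_\epsilon\le C_\rho\epsilon^{-2},\qquad W_\epsilon\le C_\rho\,\epsilon^{-2-\frac{6+2\delta}{1+\beta}}\qquad\text{for all }0<\epsilon\le1.$$
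*The constant depends on $\rho,A,\beta,d$, the algorithm parameters, the Lipschitz constant of $\nabla f$ and $f(\theta_0)-\inf f$. It does not otherwise depend on $q$ or $\tilde n$.*

*Proof.* The sampling rule gives $c\lambda_k\Delta_k^{-2\gamma}\le N\le C\lambda_k\Delta_k^{-2\gamma}$. Condition on the past, and sum Chebyshev's inequality over all powers of two above this lower bound. For each $\kappa\in(0,1]$,
$$\mathbb P\big(|\tilde f(\theta,N)-f(\theta)|>\kappa\Delta_k^2\big)\le C\kappa^{-2}(k+1)^{-1-\delta}.$$
Hence, with probability at least $1-\rho$, all errors are at most $\kappa\Delta_k^2$ from a deterministic iteration $k_0$ onward.

The rest is the standard trust-region argument. On this event, for $k\ge k_0$, the central difference formulas give
$$\|\nabla M_k(\theta_k)-\nabla f(\theta_k)\|\le C\Delta_k,\qquad\|\nabla^2M_k\|\le C,$$
and $|M_k-f|\le C\Delta_k^2$ on the trust region, uniformly in $\kappa$. With $G_k=\|\nabla M_k(\theta_k)\|$, the model decrease is at least $\frac12G_k\min(\Delta_k,G_k/C)$.

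For a sufficiently small fixed $\kappa$, each accepted step therefore lowers $f$ by at least $c\Delta_k^2$. The radius shrinks geometrically between accepted steps, and $\|\theta_{k_0}-\theta_0\|\le k_0\Delta_{\max}$. Thus $\sum_k\Delta_k^2\le C_\rho$.

The same estimates show that a step is accepted whenever $k\ge k_0$ and $\Delta_k\le c'\|\nabla f(\theta_k)\|$, for a small constant $c'$. Consequently
$$\Delta_k\ge\min(\underline\gamma^{k_0}\Delta_0,\ \underline\gamma c'\epsilon)\qquad(k\le K_\epsilon).$$
Together with the bound on $\sum_k\Delta_k^2$, this bounds $K_\epsilon$. Finally, $W_\epsilon\le C_\rho(K_\epsilon+1)\lambda_{K_\epsilon}\epsilon^{-2\gamma}$. ∎

### 3.4 Comparison with SASTRO-DF and Hilbert Sorting

For $\beta=2/q$, Theorem 12 gives the exponent $(8q+4+2q\delta)/(q+2)$, which Amici et al. (2026) state for transport maps with bounded derivative. Here $\beta$ may be any rate achieved by some sequence of partitions of the data.

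Principal component sorting has no such guarantee. For a nondegenerate Gaussian law, strata defined by the first principal component leave the variance of the second unchanged. Table 1 compares the variance bounds.

**Table 1.** Variance bounds with $n$ draws.

| Setting | Earlier bound | One sort, this paper |
|---|---|---|
| Data set, arbitrary integrands | $v(1)/n$, without stratification | $v(m)/m$ for every $m\le n/C$ |
| Lipschitz integrands, data in a cube | $O(n^{-1-2/q})$, Hilbert sort | $O(n^{-1-\beta})$ whenever $e(\ell)=O(\ell^{-\beta})$ and $\beta<1$, with no further dependence on $q$ |
| Lipschitz integrands, unbounded law, $q\ge3$ | $O(n^{-1-1/q})$, for independent light-tailed margins (Amici et al., 2026) | $O(n^{-1-2/q})$, under the moment condition of Corollary 9 |

## 4 Implementation

The construction in Theorem 6 can be applied to any candidate partitions, for example those produced by clustering or by regression trees.

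**Algorithm 1.** Merging candidate stratifications into one list.

1. **Input:** partitions with at most $2^j$ cells, $j=0,1,\dots$, and nonincreasing upper bounds $\bar v_j$ on their worst-case within-strata variances, ending with zero.
2. Retain the first partition, and then each one whose bound is at most a quarter of the last retained bound. Append the singletons.
3. For consecutive retained partitions, form the table of intersection sizes. Sparsify and round it as in Lemma 3.
4. Compose the permutations $\phi_s$ of Theorem 5, recording the cuts.
5. **Output:** the list and its cuts, to be sampled as in Theorem 6(b).

The proof of Theorem 6 applies with $\bar v_j$ in place of $v(2^j)$. The sparsifiers can be computed in polynomial time, and the rounding is a flow problem. Given the input, no evaluation of $F$ is needed, and the list is built once for the whole optimization run. We do not give an efficient method for finding the optimal input partitions.

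If equal intervals are required, Theorems 8 and 10 favor doubling the number of strata. One sort can serve all powers of two, but it may be unable to serve the sizes in between.

## 5 Conclusions

Restricting strata to intervals of one fixed list costs only a universal constant factor in sample size, for any data set and any family of integrands. Requiring equal intervals at every size is a real restriction, and Theorem 10 identifies the rates for which it matters.

Two questions remain open. Our benchmarks use proportional allocation, and we do not know whether Theorem 6 extends to arbitrary allocations. Also, at the critical rate $e(\ell)=O(1/\ell)$, we have shown that the loss can be unbounded and is at most logarithmic, but we have not determined its exact order.

## References

Amici, G., Shashaani, S., Jain, P., 2026. Stratified adaptive sampling for derivative-free stochastic trust-region optimization. arXiv:2604.00178.

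Batson, J., Spielman, D.A., Srivastava, N., 2012. Twice-Ramanujan sparsifiers. SIAM J. Comput. 41.

Campanato, S., 1963. Proprietà di hölderianità di alcune classi di funzioni. Ann. Scuola Norm. Sup. Pisa 17.

Chan, T.M., 2012. Optimal partition trees. Discrete Comput. Geom. 47.

Chazelle, B., Welzl, E., 1989. Quasi-optimal range searching in spaces of finite VC-dimension. Discrete Comput. Geom. 4.

Chevallier, J., 2018. Uniform decomposition of probability measures: quantization, clustering and rate of convergence. J. Appl. Probab. 55.

Dasgupta, S., Long, P.M., 2005. Performance guarantees for hierarchical clustering. J. Comput. System Sci. 70.

DeVore, R., Richards, F., 1973. Saturation and inverse theorems for spline approximation. In: Spline Functions and Approximation Theory. Birkhäuser.

Garsia, A.M., Rodemich, E., 1974. Monotonicity of certain functionals under rearrangement. Ann. Inst. Fourier 24.

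Gerber, M., Chopin, N., Whiteley, N., 2019. Negative association, ordering and convergence of resampling methods. Ann. Statist. 47.

He, Z., Owen, A.B., 2016. Extensible grids: uniform sampling on a space filling curve. J. R. Stat. Soc. B 78.

Jambulapati, A., Reis, V., Tian, K., 2024. Linear-sized sparsifiers via near-linear time discrepancy theory. Proc. SODA.

Lau, L.C., Wang, R., Zhou, H., 2025. Spectral sparsification by deterministic discrepancy walk. Proc. SOSA.

Li, Y., Wang, W., Deng, K., Liu, J.S., 2022. Stratification and optimal resampling for sequential Monte Carlo. Biometrika 109.

Lin, G., Nagarajan, C., Rajaraman, R., Williamson, D.P., 2010. A general approach for incremental approximation and hierarchical clustering. SIAM J. Comput. 39.

Plaxton, C.G., 2006. Approximation algorithms for hierarchical location problems. J. Comput. System Sci. 72.

Sekanina, M., 1960. On an ordering of the set of vertices of a connected graph. Publ. Fac. Sci. Univ. Brno 412.

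Shashaani, S., Hashemi, F.S., Pasupathy, R., 2018. ASTRO-DF: a class of adaptive sampling trust-region algorithms for derivative-free stochastic optimization. SIAM J. Optim. 28.

Wang, D., Wang, H., Hu, Q., 2026. Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.
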